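# A Sharp Signal Threshold for the Oracle Property of $\ell_{1-2}$ Iterative Thresholding Pursuit under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative thresholding pursuit with continuation (ITP-C) follows each $\ell_{1-2}$ proximal step by a least-squares refit, which is kept only if it lowers the regularized objective. Wu, Dong and Yin proved an oracle property conditional on this descent check being passed. We determine how strong the signal must be to pass it. Let $v$ be the step size, $\gamma$ the decay factor, $\lambda$ the terminal parameter and $s$ the sparsity. Fix the tuning, and assume that the restricted isometry constant is small, that $s$ and the initial parameter are large, and that $\lambda$ dominates the noise. If $\gamma>2(1-v)/(2-v)$, every iterate has error at least of order $\lambda\sqrt s$, for every signal whose nonzero magnitudes lie between the terminal and initial parameters. If $\gamma<2(1-v)/(2-v)$, there is an explicit constant $B$ such that the same lower bound holds for some signal with any prescribed minimum magnitude below $B\lambda$. Above $B\lambda$, for generic tunings, an accepted refit removes this bias, and under a stronger isometry condition it is exactly the oracle estimator. We prove that $B\ge\max\{e^{2-v},\,2(1-\gamma)/v\}$ and that $e^2$ is approached as $v\to0$. We also show that the hypotheses of the original noiseless oracle statement cannot hold together for any $m\times n$ matrix once $m\le n/2$ and $s\ge15$.

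**Key words.** Sparse recovery, $\ell_{1-2}$ minimization, continuation, oracle property, lower bounds

## 1. Introduction

In sparse recovery one estimates a signal $x^*\in\mathbb R^n$ with $s$ nonzero entries from
$$b=Ax^*+\epsilon,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\epsilon$ is noise. The usual benchmark is the oracle estimator, the least-squares fit on the true support. For Gaussian noise of level $\sigma$ and a nearly isometric matrix, its error is about $\sigma\sqrt s$. Convex regularization with parameter $\lambda$ leaves a bias of order $\lambda\sqrt s$ on strong signals [2]. This is larger, because $\lambda$ is usually of order $\sigma\sqrt{\log n}$.

Least-squares refitting [3] and nonconvex penalties are two standard remedies. The $\ell_{1-2}$ model [9, 13] is
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2).\tag{1.2}$$
Hu, Wang and Yang [7] proved a recovery bound of order $\lambda\sqrt s$ for this model and analyzed thresholding with continuation. Wu, Dong and Yin [11] combined the two remedies in ITP-C. Their method refits on the support of each proximal step and accepts the refit when it passes a descent check. They showed that, near $x^*$, the refit is the oracle estimator, so ITP-C reaches that estimator *if the check is passed* [11, Theorems 4.9 and 4.11].

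For methods without such a check, unconditional results are known. Ndaoud [10] showed that hard thresholding with a geometrically decreasing threshold attains the oracle rate at the asymptotically optimal signal strength, as the restricted isometry constant tends to zero. Zhang et al. [14] showed that hard thresholding pursuit reaches the oracle estimator when the smallest nonzero magnitude $x_{\min}$ exceeds a constant multiple of the noise threshold. This suggests that the condition in [11] might be removable as soon as $x_{\min}$ is somewhat larger than $\lambda$. To our knowledge, no earlier work determines whether it is.

We show that it is not, and we find the correct threshold. For a fixed tuning, a small restricted isometry constant, large $s$, a large initial parameter and noise dominated by $\lambda$, there are two regimes. They are separated by
$$\gamma_c=\frac{2(1-v)}{2-v}.\tag{1.3}$$
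If $\gamma>\gamma_c$, no iterate removes the bias of order $\lambda\sqrt s$ for any signal with magnitudes between the terminal and initial parameters (Theorem 4.2). If $\gamma<\gamma_c$, the worst-case threshold is $x_{\min}=B\lambda$, with $B$ given in Definition 3.3. Theorem 4.3 proves the lower bound. Theorems 4.4 and 4.6 prove that it is sharp for generic tunings.

The constant $B$ is at least $e^{2-v}$. It is also at least about $2(1-\gamma)n/m$, so fast continuation costs a factor proportional to the undersampling ratio. Under the stronger isometry condition of Theorem 4.6, the algorithm without the check needs only $x_{\min}$ slightly above $\lambda$, up to the noise on the support. The loss is therefore caused by the check.

Two further results complete the picture. Theorem 3.2 holds for all matrices with $m\le n/2$. It shows that, for noiseless data and $s\ge15$, the local hypothesis of [11] itself forces the check to reject the oracle estimator. Theorem 4.8 gives a noiseless lower bound with constants independent of $v$. Under the stronger isometry condition and for small $v$, recovery can fail with $x_{\min}$ of order $\lambda\min\{\sqrt s,1/v\}$.

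Section 2 fixes notation and recalls the algorithm. Section 3 examines the descent check and defines $B$. Section 4 proves the lower and upper bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Write $\|\cdot\|=\|\cdot\|_2$, $S=\operatorname{supp}(x^*)$, $s=|S|$ and $x_{\min}=\min_{i\in S}|x_i^*|$. The vector $x_U$ agrees with $x$ on $U$ and vanishes elsewhere. Inequalities between vectors are entrywise. Put
$$f(x)=\tfrac12\|Ax-b\|^2,\qquad R(x)=\|x\|_1-\|x\|,\qquad E=I-A^\top A,\qquad \xi=A^\top\epsilon.$$
The oracle estimator $x^\circ$ minimizes $f$ among vectors supported on $S$.

**Definition 2.1** ([4]). The restricted isometry constant $\delta_t$ is the least $\delta\ge0$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $t$-sparse $x$.

If $\delta_t<1$, then $t\le m$. We also use the standard consequence
$$\|(Ex)_U\|\le\delta_t\|x\|\quad\text{whenever }|U\cup\operatorname{supp}(x)|\le t.\tag{2.1}$$

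Throughout, $\theta\in(0,1)$ is fixed and $\lambda$ is the terminal regularization parameter.

**Definition 2.2.** An instance of (1.1) is *$\eta$-regular* if
$$\delta_{3s}\le\eta,\qquad s^{-1/2}\le\eta,\qquad \|\xi\|_\infty\le\theta\lambda,\qquad \|\xi_S\|\le\eta\lambda\sqrt s.$$

The support identification theorem of [11] likewise requires $\|\xi\|_\infty<\lambda$. On an $\eta$-regular instance with $\eta\le1/2$,
$$\|x^\circ-x^*\|\le\frac{\|\xi_S\|}{1-\delta_s}\le2\eta\lambda\sqrt s.\tag{2.2}$$

### 2.1. The ITP-C algorithm

Let $v,\gamma\in(0,1)$ with $v\|A\|^2<1$, and put $q=1-v$. Since $\|A\|^2\ge\|A\|_F^2/m$,
$$1/v>(1-\delta_1)\,n/m.\tag{2.3}$$
Given $\lambda_0>\lambda$, set $\lambda_k=\max\{\lambda_0\gamma^k,\lambda\}$ and $F_k=f+\lambda_kR$. Let $K$ be the first index with $\lambda_K=\lambda$, and put
$$\phi=\lambda_{K-1}/\lambda\in(1,1/\gamma].$$
We call $(v,\gamma,\phi)$ the *tuning*. Multiplying $\lambda_0$ by a power of $1/\gamma$ leaves it unchanged.

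Starting from $x^0=0$, iteration $k$ of ITP-C [11, Algorithm 3.1] is as follows.

1. Compute $z^k=x^k-v\nabla f(x^k)$ and its soft thresholding $y=\mathcal S_{v\lambda_k}(z^k)$.
2. If $y\ne0$, set $h^{k+1}=y+v\lambda_k\,y/\|y\|$. Otherwise let $h^{k+1}$ keep only the first entry of $z^k$ of largest magnitude.
3. Set $T^{k+1}=\operatorname{supp}(h^{k+1})$. If $|T^{k+1}|<m$, let $p^{k+1}$ be the minimum-norm least-squares fit on $T^{k+1}$. Otherwise set $p^{k+1}=h^{k+1}$.
4. If $F_k(p^{k+1})<F_k(h^{k+1})$, *accept* the refit and set $x^{k+1}=p^{k+1}$. Otherwise set $x^{k+1}=h^{k+1}$.

We let the iteration run forever, so our lower bounds cover every stopping rule. Within one iteration we write $z,h,T,p$.

The point $h$ is an exact proximal point of $v\lambda_kR$ at $z$ [9]. Step 2 shows that $\|h-y\|\le v\lambda_k$ and that each $h_i$ lies between $0$ and $z_i$. It also shows that $T=\{i:|z_i|>v\lambda_k\}$ unless this set is empty, in which case $|T|\le1$. By [11, Lemma 4.3], $F_k(h^{k+1})\le F_k(x^k)$. Hence
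$$F_{k+1}(x^{k+1})\le F_k(x^{k+1})\le F_k(h^{k+1})\le F_k(x^k)\le f(0).\tag{2.4}$$

The next lemma explains why descent can prevent recovery: a point whose objective is well below that of $x^*$ must be far from $x^*$.

**Lemma 2.3.** *If $\|\xi\|_\infty\le\lambda$, then for all $x$ and $k$,*
$$F_k(x^*)-F_k(x)\le3\lambda_k\sqrt s\,\|x-x^*\|.$$

*Proof.* Let $d=x-x^*$. Convexity gives $f(x)-f(x^*)\ge-\langle\xi,d\rangle\ge-\lambda_k\|d\|_1$. Also $R(x)-R(x^*)\ge\|d_{S^c}\|_1-\|d_S\|_1-\|d\|$. Therefore $F_k(x^*)-F_k(x)\le\lambda_k(2\|d_S\|_1+\|d\|)$. ∎

## 3. The descent check and its threshold

We first show that being close to the oracle estimator does not help an iterate pass the check. We then identify the quantity that does decide acceptance.

### 3.1. Rejection near the oracle estimator

In this subsection the columns of $A$ indexed by $S$ are linearly independent and $s<m$, as in [11, Theorem 4.11]. No isometry condition is used.

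**Lemma 3.1.** *Let $\tau=v\lambda_k$. If $|x_i^\circ|\ge\tau/2$ on $S$ and $\|x^k-x^\circ\|<\tau(\sqrt s-1)/2$, then $F_k(h^{k+1})<F_k(x^\circ)$.*

*Proof.* Let $Q=v^{-1}I-A^\top A$, so that $0\preceq Q\preceq v^{-1}I$. As in [5], the proximal point $h$ minimizes the surrogate
$$F_k(x)+\tfrac12\langle x-x^k,Q(x-x^k)\rangle.$$
Put $g=\operatorname{sign}(x^\circ)-x^\circ/\|x^\circ\|$, $d=-\tau g/2$ and $w=x^\circ-x^k$. Then $\|g\|\ge\sqrt s-1$, and adding $d$ to $x^\circ$ reverses no sign. Therefore
$$R(x^\circ+d)\le\langle g,x^\circ+d\rangle=R(x^\circ)-\tfrac\tau2\|g\|^2,\qquad f(x^\circ+d)=f(x^\circ)+\tfrac12\|Ad\|^2.$$
Moreover,
$$\|Ad\|^2+\langle d+w,Q(d+w)\rangle=\frac{\|d\|^2}{v}+2\langle d,Qw\rangle+\langle w,Qw\rangle\le\frac{(\|d\|+\|w\|)^2}{v}.$$
Comparing the surrogate at $h$ and at $x^\circ+d$ gives
$$F_k(h)-F_k(x^\circ)\le\frac1{2v}\Big[\big(\tfrac\tau2\|g\|+\|w\|\big)^2-\tau^2\|g\|^2\Big]<0.\qquad∎$$

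Let $M_{2,\infty}$ be the largest row norm of $I-vA^\top A$. The oracle property in [11] assumes that $\lambda_k=\lambda$, that $\|x^k-x^*\|\le\rho$, and that
$$M_{2,\infty}\rho+v\|\xi\|_\infty<v\lambda<x_{\min}-M_{2,\infty}\rho-v\|\xi\|_\infty.\tag{3.1}$$
Under these hypotheses $p^{k+1}=x^\circ$ [11, Theorems 4.9 and 4.11].

**Theorem 3.2.** *Assume these hypotheses and $m\le n/2$.*

*(i) If $\epsilon=0$ and $s\ge15$, the oracle estimator is rejected at iteration $k$.*

*(ii) For any noise, if $s\ge45$, it is accepted only if $\|x^\circ-x^*\|>\rho$. In that case accepting it increases the error.*

*Proof.* The matrix $I-vA^\top A$ has eigenvalue $1$ with multiplicity at least $n-m$. Thus $M_{2,\infty}^2\ge\|I-vA^\top A\|_F^2/n\ge1/2$. With $\tau=v\lambda$, condition (3.1) gives $\rho<\sqrt2\,\tau$ and $x_{\min}>\tau+\rho/\sqrt2$.

In (i), we have $x^\circ=x^*$ and $\sqrt2\le(\sqrt s-1)/2$, so Lemma 3.1 applies.

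In (ii), suppose that $\|x^\circ-x^*\|\le\rho$. Then $|x_i^\circ|\ge x_{\min}-\rho>(2-\sqrt2)\tau>\tau/2$ on $S$. Also $\|x^k-x^\circ\|\le2\rho<2\sqrt2\,\tau\le\tau(\sqrt s-1)/2$. Lemma 3.1 again gives rejection. ∎

The dimensions $m=512$, $n=1024$, $s=50$ used in [11, Section 5.2] satisfy the size conditions of both parts. An oracle property in this range needs an argument that follows the trajectory.

### 3.2. The threshold

The following calculation motivates the definition, and Section 4 makes it rigorous. Suppose that the columns are orthonormal, and neglect the noise and the term $-\|x\|$. An active coordinate that falls short of its true magnitude by $r$ contributes
$$\psi_k(r):=r\,(r/2-\lambda_k)\tag{3.2}$$
to $F_k(h)-F_k(p)$. We call $r$ the *lag*. A coordinate favors acceptance only if its lag exceeds $2\lambda_k$.

A proximal step maps $r$ to $qr+v\lambda_k$, and an accepted refit resets $r$ to zero. After a refit at iteration $j-1$, the lag at iteration $k$ is therefore
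$$\mu_{j,k}:=v\sum_{t=j}^kq^{k-t}\lambda_t.\tag{3.3}$$
If a refit comes too late, this lag never again reaches $2\lambda_k$. Weak coordinates that enter after that refit are then never refitted.

Put $\omega_j=v\sum_{i=0}^{j-1}(q/\gamma)^i$, with $\omega_0=0$. Then
$$\frac{\mu_{j,k}}{\lambda_k}=\omega_{k-j+1}\quad(j\le k<K),\qquad \frac{\mu_{j,K}}{\lambda}=v+q\phi\,\omega_{K-j}.\tag{3.4}$$

**Definition 3.3.** Let $N$ be the least $j\ge1$ with $\max\{\omega_j,\ v+q\phi\omega_j\}\ge2$. The *threshold* of the tuning is
$$B=\phi\,\gamma^{1-N},$$
with $B=\infty$ if no such $j$ exists. A tuning with $B<\infty$ is *generic* if the inequality is strict at $j=N$.

Almost every tuning with $B<\infty$ is generic. If $K\ge N$, put $J=K-N$. By (3.4), there is $k_*\in\{K-1,K\}$ such that
$$\lambda_J=B\lambda,\qquad \mu_{J,k_*}\ge2\lambda_{k_*},\qquad v\lambda_k\le\mu_{J+1,k}<2\lambda_k\quad(J<k\le K).\tag{3.5}$$
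The ratios in (3.5) depend only on the tuning. For a generic tuning, $\mu_{J,k_*}>2\lambda_{k_*}$.

**Proposition 3.4.** *The threshold is finite if and only if $\gamma<\gamma_c$. For every tuning,*
$$B\ge\max\Big\{e^{2-v},\ \frac{2(1-\gamma)}{v}\Big\}.$$
*If $\gamma=1-v$, then $B\to e^2$ as $v\to0$, uniformly in $\phi$.*

*Proof.* The sequence $\omega_j$ is strictly increasing, and $v+q\phi\omega_j\le\omega_{j+1}$. So $B$ is finite exactly when $\lim_j\omega_j>2$. The limit is infinite if $\gamma\le q$ and equals $v\gamma/(\gamma-q)$ otherwise. This proves the first assertion.

If $\gamma=q$, then $\omega_j=vj$. Hence $vN\to2$ and $B=\phi q^{1-N}\to e^2$.

For the lower bounds we may assume $B<\infty$ and $K\ge N$. By (3.5),
$$2\lambda_{k_*}\le\mu_{J,k_*}\le v\lambda_{k_*}+\frac{vq\lambda_J}{1-\gamma}.$$
Thus $B\ge\lambda_J/\lambda_{k_*}\ge(2-v)(1-\gamma)/(vq)\ge2(1-\gamma)/v$.

Next let $d=k_*-J$, which is positive because $\mu_{J,J}=v\lambda_J$. Put $g=(\lambda_{k_*}/\lambda_J)^{1/d}\in[\gamma,1)$ and $y=q/g$. Since $\lambda_k\le\lambda_Jg^{k-J}$ for $J\le k\le k_*$,
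$$v\sum_{i=0}^dy^i\ge2,\qquad B\ge g^{-d}.\tag{3.6}$$
Suppose for a contradiction that $g^{-d}<e^{2-v}$, and put $t=v(d+1)$.

First let $t\le2$. We have $y^d<e^{-vd}e^{2-v}=e^{2-t}$ and $y^i+y^{d-i}\le1+y^d$. Hence
$$v\sum_{i=0}^dy^i<\tfrac t2\,(1+e^{2-t})\le2,$$
because $t(1+e^{2-t})$ is nondecreasing in $t$. This contradicts (3.6).

Now let $t>2$. Then $g^{-1}<e^{(2-v)/d}<e^v$, so $g^{-(d+1)}<e^2$. This excludes $y=1$, since $q^{-(d+1)}>e^t$. By (3.6), there is a real $u\in(0,d+1]$ such that $Y=y^u$ satisfies $v(Y-1)=2(y-1)$. Then $2(y-q)=v(Y+1)$. Concavity of the logarithm gives
$$\frac{\log y-\log q}{y-q}\ge\frac{\log y}{y-1}.$$
Consequently,
$$(d+1)\log\frac1g\ \ge\ u\log\frac yq\ \ge\ \frac{Y+1}{Y-1}\log Y\ \ge\ 2.$$
The last step is the inequality between the logarithmic and arithmetic means. This contradicts $g^{-(d+1)}<e^2$. ∎

## 4. Oracle analysis

In this section we prove that $B\lambda$ is the threshold of the actual algorithm. The iteration commutes with changing the signs of columns of $A$, so we assume $x^*\ge0$ in all proofs and lemmas. In each proof, $c$ and $C$ are positive constants depending only on the quantities named in the statement. They may change from line to line, and $\eta$ is taken small in terms of them.

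### 4.1. One-step comparison

We compare an iteration with the coordinatewise model of Section 3.2. Counting false indices through the restricted isometry property, as in part (a) below, is a standard device; see [10, 12].

**Lemma 4.1.** *For $M\ge1$ there are $C,\eta_0>0$, depending only on $v,\theta,M$, with the following property. Consider iteration $k$ on an $\eta$-regular instance, and put $\ell=\lambda_k$. Let $\bar x$ satisfy*
$$0\le\bar x\le x^*,\qquad \|x^*-\bar x\|_\infty\le M\ell,\qquad \|x^k-\bar x\|=d\,\ell\sqrt s,\qquad \bar\eta:=d+\eta\le\eta_0.$$
*Define*
$$\bar z=q\bar x+vx^*,\qquad \bar h=(\bar z-v\ell)_+,\qquad \bar p=x^*_T+\bar h_{T^c},\qquad \bar r=x^*-\bar h.$$

*(a) We have $|T\setminus S|\le\min\{s,C\bar\eta^2s\}$. For $t>0$, at most $1+C\bar\eta^2s/t^2$ of the indices $i\in S$ with $|\bar z_i-v\ell|\ge t\ell$ violate the equivalence $i\in T\iff\bar z_i>v\ell$.*

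*(b) With $d'=d$,*
$$\|h-\bar h\|\le(d'+C\eta)\ell\sqrt s,\qquad \|p-\bar p\|\le(d'+C\eta+Cd\lambda/\ell)\ell\sqrt s.$$
*If $|\operatorname{supp}(x^k)\setminus S|\le s$, one may take $d'=(q+v\eta)d$.*

*(c) Up to errors of magnitude at most $C\bar\eta\ell^2s$,*
$$F_k(h)-F_k(x^*)=\sum_{i\in S}\psi_k(\bar r_i),\qquad F_k(h)-F_k(p)=\sum_{i\in S\cap T}\psi_k(\bar r_i).$$

*Proof.* The definitions give
$$\bar r_i=\min\{x_i^*,\ q(x_i^*-\bar x_i)+v\ell\}\in[0,M\ell]\qquad(i\in S).\tag{4.1}$$
They also give $z=\bar z+v\xi_{S^c}+\zeta$, where
$$\zeta=(I-vA^\top A)(x^k-\bar x)+vE(\bar x-x^*)+v\xi_S.$$
Let $U\supseteq S$ with $|U|\le2s$. Since $\|I-vA^\top A\|\le1$, inequality (2.1) yields
$$\|\zeta_U\|\le(d'+C\eta)\ell\sqrt s\tag{4.2}$$
with $d'=d$. If $|\operatorname{supp}(x^k)\setminus S|\le s$, write $I-vA^\top A=qI+vE$ and apply (2.1) with $t=3s$. This gives (4.2) with $d'=(q+v\eta)d$.

(a) An index $j\notin S$ with $|z_j|>v\ell$ has $|\zeta_j|>v(1-\theta)\ell$. For small $\eta_0$, (4.2) rules out $s$ such indices. Applying (4.2) to all of them then bounds their number by $C\bar\eta^2s$. The sets $T$ and $\{i:|z_i|>v\ell\}$ differ in at most $1\le\eta^2s$ index, which proves the first claim. The second follows from $\|(z-\bar z)_S\|=\|\zeta_S\|\le C\bar\eta\ell\sqrt s$ and $\bar z\ge0$.

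(b) We have $\bar h=\mathcal S_{v\ell}(\bar z+v\xi_{S^c})$. Both $\bar h$ and $\mathcal S_{v\ell}(z)$ are supported on $S\cup T$, and soft thresholding is entrywise nonexpansive. Thus $\|h-\bar h\|\le\|\zeta_{S\cup T}\|+v\ell$. As $1\le\eta\sqrt s$, this proves the first bound.

Since $|T|\le2s<m$, the refit is computed. Its normal equations read
$$(p-x^*)_T=\big(E(p-x^*)\big)_T+\xi_T.$$
Also $\|x^*_{S\setminus T}\|\le\|x^*-h\|\le C\ell\sqrt s$. Hence
$$(1-\eta)\|p-x_T^*\|\le\eta\|x^*_{S\setminus T}\|+\|\xi_S\|+\lambda|T\setminus S|^{1/2}\le C(\eta\ell+d\lambda)\sqrt s.$$
Finally, $\|x_T^*-\bar p\|=\|\bar h_{T^c}\|\le\|h-\bar h\|$. The second bound follows.

(c) Let $(y,\bar y)$ be $(h,\bar h)$ or $(p,\bar p)$. Then
$$F_k(y)-F_k(x^*)=\tfrac12\|A(y-x^*)\|^2-\langle\xi,y-x^*\rangle+\ell(\|y\|_1-\|x^*\|_1)-\ell(\|y\|-\|x^*\|).$$
The vectors $y-x^*$ and $y-\bar y$ are supported on $S\cup T$. Their norms are at most $C\ell\sqrt s$ and $C\bar\eta\ell\sqrt s$, respectively.

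Up to $C\bar\eta\ell^2s$, the first term is therefore $\frac12\|x^*-\bar y\|^2$. The third is $-\ell\|x^*-\bar y\|_1$ to the same accuracy, because $0\le\bar y\le x^*$. The second has magnitude at most $\|\xi_S\|\|y-x^*\|+\lambda\|y-\bar y\|_1\le C\bar\eta\ell^2s$. The fourth has magnitude at most $C\ell^2\sqrt s\le C\eta\ell^2s$.

So $F_k(y)-F_k(x^*)$ equals $\sum_{i\in S}\psi_k(x_i^*-\bar y_i)$ up to the stated error. Subtracting the two cases completes the proof. ∎

Given a starting vector $\bar x^{k_0}$, define the *comparison sequence* by $\bar x^{k+1}=\bar p$ if the refit is accepted and $\bar x^{k+1}=\bar h$ otherwise. It stays between $0$ and $x^*$. Put $d_k=\|x^k-\bar x^k\|/(\lambda_k\sqrt s)$. If $\|x^*\|_\infty\le M\lambda$, part (b) gives $d_{k+1}\le C(d_k+\eta)$. In that case a bound $d_k\le C\eta$ persists for any bounded number of iterations.

### 4.2. Lower bounds on all iterates

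We begin with slow continuation, where the lag never reaches $2\lambda_k$.

**Theorem 4.2.** *Let $\gamma>\gamma_c$. There are $c,\eta_0>0$, depending only on $v,\gamma,\theta$, such that on every $\eta_0$-regular instance with $\lambda\le|x_i^*|\le\lambda_0$ on $S$,*
$$\|x^k-x^*\|\ge c\lambda\sqrt s\qquad\text{for all }k\ge0.$$

*Proof.* Since $\gamma>\gamma_c>q$, the number $\kappa=v\gamma/(\gamma-q)$ lies in $(1,2)$. It satisfies $q\kappa/\gamma+v=\kappa$. Start the comparison sequence at $\bar x^0=0$. By (4.1) and induction, at iteration $k$ we have
$$\|x^*-\bar x^k\|_\infty\le\kappa\lambda_k/\gamma,\qquad \|\bar r\|_\infty\le\kappa\lambda_k.$$
We apply Lemma 4.1 with $M=\kappa/\gamma$. As long as it applies, part (a) supplies the sparsity needed in part (b) at the next iteration. With $\varrho=(1+q/\gamma)/2<1$, we obtain
$$d_0=0,\qquad d_{k+1}\le\varrho\,(1+C\lambda/\lambda_k)\,d_k+C\eta.$$
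Since $\sum_{k\le K}\lambda/\lambda_k\le1+1/(1-\gamma)$, the product of the factors $1+C\lambda/\lambda_k$ is bounded independently of $K$. Thus $d_k\le C\eta$, with $C$ independent of $K$. For small $\eta$, the lemma therefore applies at every $k\le K$.

Fix $k\le K$, and let $L=\{i\in S:x_i^*<v\lambda_k/2\}$.

Suppose first that $|L|\ge s/2$. On $L$ we have $\bar z_i<v\lambda_k/2$, so by part (a) at least $s/4$ of these indices lie outside $T$. Hence $\|x^{k+1}-x^*\|\ge\lambda\sqrt s/2$.

Otherwise, (4.1) shows that at least $s/2$ of the lags $\bar r_i$ lie in $[v\lambda_k/2,\kappa\lambda_k]$. All the others lie in $[0,\kappa\lambda_k]$, where $\psi_k\le0$. Part (c) gives
$$F_k(x^{k+1})\le F_k(h)\le F_k(x^*)-c\lambda_k^2s.\tag{4.3}$$
Lemma 2.3 now bounds the error of $x^{k+1}$ from below.

At $k=K$ the set $L$ is empty, so (4.3) holds. By (2.4) it then holds for all $k\ge K$. The bound for $x^0=0$ is immediate. ∎

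For faster continuation we use a signal with two magnitudes. The strong coordinates trigger a refit at iteration $J$, before the weak coordinates enter. They then block the refits that would include the weak ones.

**Theorem 4.3.** *Let $\gamma<\gamma_c$ and $0<\beta<B$. There are $c,\eta_0,K_0>0$, depending only on the tuning, $\theta$ and $\beta$, with the following property. Let $K\ge K_0$, and prescribe any support of size $s\ge\eta_0^{-2}$ and any signs. There is a signal with this support and these signs, with $x_{\min}=\beta\lambda$ and $\|x^*\|_\infty\le\lambda_0$, such that*
$$\|x^k-x^*\|\ge c\lambda\sqrt s\qquad\text{for all }k\ge0,$$
*for every $A$ and $\epsilon$ that make the instance $\eta_0$-regular.*

*Proof.* **Construction.** For $\alpha\in(1,1/\gamma)$, let
$$\sigma_0=q\alpha+v,\qquad \sigma_{i+1}=(q/\gamma)\sigma_i+v.$$
Each $\sigma_i$ is strictly increasing in $\alpha$, so we can fix $\alpha$ such that no $\sigma_i$ equals $2$. Since $\sigma_i\ge\omega_{i+1}$ and $\gamma<\gamma_c$, there is a first index $i_0$ with $\sigma_{i_0}>2$. Take $K_0=N+i_0+1$, and put $k_0=J-i_0\ge1$ and $a=\alpha\lambda_{k_0}$. Then
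$$\beta\lambda<\lambda_J\le\lambda_{k_0}<a<\lambda_{k_0-1}.\tag{4.4}$$
The ratios of these numbers to $\lambda$ do not depend on $K$, and neither does $K-k_0$.

By (3.5), there is $c_1>0$ with
$$\psi_k(\mu_{J+1,k})\le-c_1\lambda^2\qquad(J<k\le K).\tag{4.5}$$
Let $\chi=\min\{1/4,\ c_1/(4\beta^2)\}$. Split $S$ into sets $P$ and $W$ with $|W|=\lceil\chi s\rceil\le2\chi s$. Set $x_i^*=a$ on $P$ and $x_i^*=\beta\lambda$ on $W$.

**The iterates up to $x^{k_0}$ are small.** Let $x=x^k$ with $k\le k_0$, and let $\ell=\lambda_{k_0-1}$. By (2.4), $F_{k_0-1}(x)\le f(0)$, that is,
$$\tfrac12\|Ax\|^2+\ell\|x\|_1\le\langle A^\top b,x\rangle+\ell\|x\|.$$
Write $A^\top b=x^*+\xi_{S^c}+\zeta$ with $\zeta=\xi_S-Ex^*$. We have $\|x^*+\xi_{S^c}\|_\infty\le a$. By (2.1), the $s$ largest entries of $\zeta$ have norm at most $C\eta\lambda\sqrt s$. Each remaining entry therefore has magnitude at most $C\eta\lambda$. Using $\ell-a\ge c\lambda$ and $1\le\eta\sqrt s$, we obtain
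$$\tfrac12\|Ax\|^2+c\lambda\|x\|_1\le C\eta\lambda\sqrt s\,\|x\|.\tag{4.6}$$

Split $x=x'+x''$, where $x'$ keeps the $s$ largest entries. By (4.6), $\|x''\|\le\|x\|_1/\sqrt s\le C\eta\|x\|$. Hence
$$\|Ax\|\ge\sqrt{1-\eta}\,\|x'\|-v^{-1/2}\|x''\|\ge\|x\|/2.$$
Substituting in (4.6) gives
$$\|x^k\|\le C\eta\lambda\sqrt s\qquad(k\le k_0).\tag{4.7}$$

**A refit is accepted at iteration $J$.** Start the comparison sequence at $\bar x^{k_0}=0$. By (4.7), Lemma 4.1 applies up to iteration $K$, with $M=a/\lambda$ and $d_k\le C\eta$.

Let $k_0\le k\le J$, and suppose that no refit was accepted at iterations $k_0,\dots,k-1$. By (4.1) and (4.4), we have $\bar r_i=\sigma_{k-k_0}\lambda_k$ and $\bar z_i\ge va$ on $P$. On $W$ we have $\bar z_i=v\beta\lambda$ and $\bar h_i=0$. By part (a), the sets $S\cap T$ and $P$ differ in at most $C\eta^2s$ indices. Part (c) then gives
$$\big|F_k(h)-F_k(p)-|P|\,\psi_k(\sigma_{k-k_0}\lambda_k)\big|\le C\eta\lambda^2s.$$
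By the choice of $i_0$, the refit is rejected for $k<J$ and accepted for $k=J$. Part (b) yields
$$\|x^{J+1}-x_P^*\|\le C\eta\lambda\sqrt s.\tag{4.8}$$
Every iterate up to $x^{J+1}$ is thus within $C\eta\lambda\sqrt s$ of a vector that vanishes on $W$. Its error is at least $(\beta\sqrt\chi-C\eta)\lambda\sqrt s$.

**Later iterates remain biased.** By (4.8), we may restart the comparison sequence at $\bar x^{J+1}=x_P^*$. Let $J<k\le K$, and suppose that no refit has been accepted since iteration $J$. Then $\bar r_i=\mu_{J+1,k}$ on $P$, and $\psi_k(\bar r_i)\le\beta^2\lambda^2/2$ on $W$. As before, $|P\setminus T|\le C\eta^2s$.

By (4.5) and part (c), both $F_k(h)-F_k(p)$ and $F_k(h)-F_k(x^*)$ are at most
$$\big(-c_1/2+\chi\beta^2+C\eta\big)\lambda^2s\le-c_1\lambda^2s/8.$$
So the refit is rejected, and
$$F_k(x^{k+1})\le F_k(x^*)-c_1\lambda^2s/8.$$
This holds for $J<k\le K$ by induction, and for all $k>K$ by (2.4). Since $\lambda_k\le B\lambda$ for $k>J$, Lemma 2.3 finishes the proof. ∎

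The constant $c$ in Theorems 4.2 and 4.3 stays fixed as the instance becomes more regular. By (2.2), on an $\eta$-regular instance with $\eta\le\eta_0$, every iterate has error at least $c/(2\eta)$ times the oracle error.

### 4.3. The oracle property above the threshold

We first show that $B$ cannot be increased in Theorem 4.3, within the same class of instances.

**Theorem 4.4.** *Fix a generic tuning with $\gamma<\gamma_c$, and let $\beta>B$. There are $C,\eta_0>0$, depending only on the tuning, $\theta$, $\beta$ and $\lambda_0/\lambda$, with the following property. On every $\eta$-regular instance with $\eta\le\eta_0$ and $\beta\lambda\le|x_i^*|\le\lambda_0$ on $S$, a refit is accepted at some iteration $k\in[J,K]$. Every refit accepted in this range satisfies*
$$\|x^{k+1}-x^*\|\le C\eta\lambda\sqrt s.$$

*Proof.* Since $\lambda_0>B\lambda$, we have $K>N$. Start the comparison sequence at $\bar x^0=0$, with $M=\lambda_0/\lambda$. Then $d_k\le C\eta$ for $k\le K$.

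For $J\le k\le K$ we have $\bar z_i-v\lambda_k\ge v(\beta-B)\lambda$ on $S$. Lemma 4.1(a) gives $|S\setminus T|\le C\eta^2s$. Hence $\|\bar p-x^*\|\le C\eta\lambda\sqrt s$, and part (b) gives the error bound.

If the refits at iterations $J,\dots,k_*-1$ are all rejected, then (4.1) gives $\bar r_i\ge\mu_{J,k_*}>2\lambda_{k_*}$ on $S$ at iteration $k_*$. By part (c), that refit is accepted. ∎

To reach $x^\circ$ exactly, with constants independent of $K$, we assume that $\sqrt s\,\delta_{s+1}$ is small. The next lemma adapts the support induction used for continuation methods in [6, 8]. The *unchecked variant* is the algorithm that always sets $x^{k+1}=p^{k+1}$.

**Lemma 4.5.** *There is $\eta_0>0$, depending only on $\gamma$ and $\theta$, with the following property. Suppose that $\sqrt s\,\delta_{s+1}\le\eta\le\eta_0$, that $\|\xi\|_\infty\le\theta\lambda$, and that $\lambda\le x_i^\circ\le2\lambda_0$ on $S$. Put*
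$$a=\|x^\circ\|_\infty,\qquad \ell_k=\min\{\lambda_k,a\},\qquad \eta'=8\eta/\gamma,\qquad w^k=E(x^k-x^\circ).$$
*Then the following hold at every iteration $k$ of ITP-C and of its unchecked variant.*

*(a) $\|w^k\|_\infty\le\eta'\ell_k$ and $\|x^{k+1}-x^\circ\|\le8\ell_k\sqrt s$.*

*(b) $\{i:x_i^\circ>(1+\eta')\lambda_k\}\subseteq T\subseteq S_k:=\{i:x_i^\circ\ge\ell_k/2\}$.*

*(c) Both $h$ and $p$ lie between $0$ and $2x^\circ$, and $|p_i-x_i^\circ|\le3\eta\ell_k$ on $T$.*

*(d) If $\lambda_k\ge(1+\eta')a$, then $|T|\le1$. Whenever $|T|\le1$, we have $x^{k+1}=p$.*

*Proof.* The vector $\Delta=x^\circ-x^*$ satisfies $\Delta=\xi_S+(E\Delta)_S$ and $\|\Delta\|\le2\lambda\sqrt s$. By (2.1), $\|E\Delta\|_\infty\le2\eta\lambda$. The vector $\xi'=A^\top(b-Ax^\circ)=\xi-\Delta+E\Delta$ vanishes on $S$, and
$$\|x^\circ-x^*\|_\infty\le\|\xi_S\|_\infty+2\eta\lambda,\qquad \|\xi'\|_\infty\le(\theta+2\eta)\lambda.\tag{4.9}$$
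These bounds do not use the assumption on the magnitudes $x_i^\circ$. We also have
$$z=qx^k+v(x^\circ+\xi'+w^k).$$

Assume inductively that
$$0\le x^k\le2x^\circ,\qquad \operatorname{supp}(x^k)\subseteq S_k,\qquad \|x^k-x^\circ\|\le(8/\gamma)\ell_k\sqrt s.$$
This holds at $k=0$. By (2.1), $\|w^k\|_\infty\le\eta'\ell_k$.

For small $\eta_0$, every $j\notin S_k$ has $|z_j|<v(1-\eta')\ell_k$. Every $i\in S_k$ has
$$0<v(x_i^\circ-\eta'\ell_k)\le z_i\le2x_i^\circ.$$
In particular, $\max_iz_i\ge v(1-\eta')\ell_k$. In both branches of step 2, this proves (b) and $0\le h\le2x^\circ$.

Since $T\subseteq S$, the refit is computed, and $(p-x^\circ)_T=(E(p-x^\circ))_T$. Therefore
$$\|p-x^\circ\|\le\frac{\|x^\circ_{S\setminus T}\|}{1-\delta_s},\qquad \|(p-x^\circ)_T\|\le\delta_s\|p-x^\circ\|.\tag{4.10}$$
By (b), $x_i^\circ\le2\ell_k$ on $S\setminus T$. So $\|p-x^\circ\|\le3\ell_k\sqrt s$, and (c) follows.

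If the refit is rejected, then
$$\tfrac12\|A(h-p)\|^2=f(h)-f(p)\le\lambda_k\big(R(p)-R(h)\big)\le2\lambda_k\sqrt s\,\|h-p\|.$$
Thus $\|h-p\|\le5\lambda_k\sqrt s$ and $\|h-x^\circ\|\le8\lambda_k\sqrt s$. Also $f(h)\le f(0)$ by (2.4). This gives $\|A(h-x^\circ)\|\le\|Ax^\circ\|$, and so $\|h-x^\circ\|\le2a\sqrt s$. This proves (a). The induction closes because $\gamma\ell_k\le\ell_{k+1}\le\ell_k$.

Finally, suppose that $\lambda_k\ge(1+\eta')a$. Every zero coordinate of $x^k$ then has $|z_j|\le v\lambda_k$. By induction from $x^0=0$, we get $|T|\le1$. Whenever $|T|\le1$, we have $R(h)=R(p)=0$, and $f(p)<f(h)$ unless $p=h$. This proves (d). ∎

In the setting of Lemma 4.5, put $u^k=h^{k+1}/\|h^{k+1}\|\ge0$. If $|T|\ge2$, step 2 gives the exact lag recursion
$$x_i^\circ-h_i^{k+1}=q(x_i^\circ-x_i^k)+v\lambda_k(1-u_i^k)-vw_i^k\qquad(i\in T).\tag{4.11}$$

**Theorem 4.6.** *Fix a tuning and $\beta>1$. There is $\eta_0>0$, depending only on the tuning, $\theta$ and $\beta$, such that the following hold whenever*
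$$\max\{\sqrt s\,\delta_{s+1},\,s^{-1/2}\}\le\eta_0,\qquad \|\xi\|_\infty\le\theta\lambda,\qquad \beta\lambda+\|\xi_S\|_\infty\le|x_i^*|\le\lambda_0\ \text{ on }S.$$

*(i) If $\beta>B$ and the tuning is generic, ITP-C accepts $x^\circ$ at some iteration $k\in[J,K]$. Its last accepted refit equals $x^\circ$.*

*(ii) The unchecked variant satisfies $x^{k+1}=x^\circ$ for all $k\ge K$.*

*Proof.* By (4.9), $(\beta-2\eta)\lambda\le x_i^\circ\le2\lambda_0$ on $S$, so Lemma 4.5 applies. Its part (b) proves (ii). In case (i), it gives $T=S$ and $p=x^\circ$ for every $k\ge J$. It remains to prove that one of these refits is accepted by iteration $K$.

We first show that few coordinates overshoot $x^\circ$. Define $c_2>0$ by $1-c_2=(1+v^2/64)^{-1/2}$, and call $i$ *dominant* at iteration $k$ if $u_i^k>1-c_2$. Since $1-c_2>1/\sqrt2$, each iteration has at most one dominant index.

Choose $i_*$ with $x_{i_*}^\circ=a$. If $\lambda_k\le a/2$, then $h_{i_*}\ge z_{i_*}-v\lambda_k\ge va/4$, while $\|h\|_\infty\le2a$. So at such iterations only $i_*$ can be dominant. Let $D$ consist of $i_*$ and the dominant indices of the iterations $k<J$ with $a/2<\lambda_k<2a$. The number of these iterations is bounded in terms of $\gamma$, so $|D|\le C$.

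We claim that
$$x_i^\circ-x_i^k\ge-\eta'\lambda_k\qquad(i\in S\setminus D,\ k\le J).\tag{4.12}$$
This holds at $k=0$. In the step from $k$ to $k+1$, it is immediate for $i\notin T$. If $x^{k+1}=p$, it follows on $T$ from Lemma 4.5(c). Otherwise, Lemma 4.5(d) gives $|T|\ge2$ and $\lambda_k<2a$. No index outside $D$ is then dominant, and (4.11) gives
$$x_i^\circ-h_i\ge(vc_2-\eta')\lambda_k\ge0\qquad(i\in T\setminus D).$$
This proves (4.12).

Suppose now that the refits at iterations $J,\dots,k_*$ are all rejected, and put $r=x^\circ-x^{k_*+1}$. By (4.11) and (4.12),
$$r_i\ge\mu_{J,k_*}-C\eta\lambda-v\sum_{t=J}^{k_*}\lambda_tu_i^t\qquad(i\in S\setminus D).$$
By genericity, $\mu_{J,k_*}=(2+3c_3)\lambda_{k_*}$ for some $c_3>0$. The vector $v\sum_t\lambda_tu^t$ has norm at most $C\lambda$, so at most $C$ of its entries exceed $c_3\lambda_{k_*}$. Hence $r_i\ge(2+c_3)\lambda_{k_*}$ for all but $C$ indices in $S$.

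We have $\psi_{k_*}\ge-\lambda_{k_*}^2/2$ everywhere. Lemma 4.5 gives $x^{k_*+1}\ge0$ and $\|r\|\le C\lambda\sqrt s$. Therefore
$$\begin{aligned}
F_{k_*}(x^{k_*+1})-F_{k_*}(x^\circ)
&\ge\tfrac12\|Ar\|^2-\lambda_{k_*}\sum_{i\in S}r_i-\lambda_{k_*}\|r\|\\
&\ge\sum_{i\in S}\psi_{k_*}(r_i)-C\eta\lambda^2s\\
&\ge(cs-C-C\eta s)\lambda^2>0.
\end{aligned}$$
This contradicts the rejection at iteration $k_*$. ∎

**Remark 4.7.** To benefit from part (i), one must store the last accepted refit. The iterates converge to a critical point of $F_K$ [11, Theorem 4.8]. For $s\ge2$ the oracle estimator is not critical, because the gradient of $F_K$ along $S$ at $x^\circ$ is $\lambda(\operatorname{sign}(x^\circ)-x^\circ/\|x^\circ\|)\ne0$.

### 4.4. A lower bound uniform in the step size

The constants in Theorem 4.3 depend on $v$. By (2.3), highly undersampled problems force $v$ to be small, so we also give a bound with constants independent of $v$.

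**Theorem 4.8.** *There are $c,\eta_0>0$, depending only on $\gamma$, with the following property. Suppose that*
$$\epsilon=0,\qquad \max\{v,\ s^{-1/2},\ \sqrt s\,\delta_{s+1}\}\le\eta_0,\qquad \lambda_0\ge\frac{2\lambda}{\gamma v}.$$
*Then some signal with $s$ nonzero entries, $\|x^*\|_\infty\le\lambda_0$ and*
$$x_{\min}=\tfrac12\gamma(1-\gamma)\,\lambda\min\{\sqrt s,\,1/v\}$$
*satisfies $\|x^k-x^*\|\ge c\,x_{\min}$ for all $k\ge0$.*

*Proof.* Choose $j$ with $\gamma(1-\gamma)\lambda/v<\lambda_j\le(1-\gamma)\lambda/v$. Fix $\alpha\in(2,2/\gamma)$ that is not an integer power of $1/\gamma$, and put $a=\alpha\lambda_j\le\lambda_0$. Let $x^*$ equal $a$ on a set $P$ of $s-1$ indices, and equal the stated $x_{\min}$ on one further index.

For small $\eta_0$ we have $\lambda\le x_{\min}<\lambda_j/2$. Lemma 4.5 applies with $x^\circ=x^*$ and $\theta=1/2$. By its part (b), the weak index is absent from $x^0,\dots,x^{j+1}$. These iterates have error at least $x_{\min}$.

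The ratios $\lambda_k/a$ are bounded away from $1$ in terms of $\gamma$. By Lemma 4.5, while $\lambda_k>a$ the new iterate is one-sparse with norm at most $2a$. For the boundedly many $k\le j$ with $\lambda_k<a$, we have $T=P$.

Until a refit is accepted in this range, the inequality $0\le h_i\le x_i^k+2va$ gives $\|h\|\le C\eta a\sqrt s$. Lemma 4.5(c) gives $|p_i-a|\le3\eta a$ on $P$. Hence
$$\big|F_k(h)-a^2s/2\big|+\big|F_k(p)-\lambda_kas\big|\le C\eta a^2s.$$
Since $\lambda_j<a/2<\lambda_{j-1}$, the first acceptance in this range occurs at $k=j$. By (4.10),
$$\|(x^{j+1}-x^*)_P\|\le2\delta_s\,x_{\min}.\tag{4.13}$$

Let $k>j$, and suppose that no refit has been accepted since iteration $j$. Put $\mu=\mu_{j+1,k}$. Then
$$\gamma^2(1-\gamma)\lambda\le\mu\le\lambda.$$
The lower bound holds at $k=j+1$ and is preserved by the recursion $\mu\mapsto q\mu+v\lambda_k$. The upper bound follows from the geometric series for $k<K$, and from the same recursion afterwards.

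Let $r=x^*-h$. Since $T\supseteq P$, equations (4.11) and (4.13) give
$$\|r_P-\mu\mathbf 1_P\|\le2\delta_sx_{\min}+\mu(1+\eta'\sqrt s)\le C\eta\lambda\sqrt s.$$
By Lemma 4.5(c), the weak coordinate of $r$ has magnitude at most $x_{\min}$. Consequently,
$$F_k(h)-F_k(x^*)\le s\,\psi_k(\mu)+\tfrac12x_{\min}^2+C\eta\lambda\lambda_ks\le-\tfrac14\gamma^2(1-\gamma)\lambda\lambda_ks.\tag{4.14}$$

The refit $p$ is either $x^{j+1}$ or $x^*$. By (4.13), $\|p-x^*\|_1\le2x_{\min}\le\eta\lambda s$. Therefore $F_k(p)-F_k(x^*)\ge-2\eta\lambda\lambda_ks$, and the refit is rejected.

By induction, (4.14) holds with $x^{k+1}=h$ for every $k>j$. Lemma 2.3 gives $\|x^{k+1}-x^*\|\ge c\lambda\sqrt s\ge c\,x_{\min}$. ∎

## 5. Examples

### 5.1. Values of the threshold

For a large Gaussian matrix with entries of variance $1/m$ and $n=2m$, we have $\|A\|^2\approx(1+\sqrt2)^2$. So $v=1/6$ is close to the largest admissible step, and it gives $\gamma_c=10/11$. The table evaluates Definition 3.3 for this step and $\phi=1/\gamma$.

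| $\gamma$ | $0.5$ | $0.8$ | $0.9$ | $\ge10/11$ |
|---|---|---|---|---|
| $N$ | $4$ | $9$ | $28$ | none |
| $B$ | $16$ | $\approx7.45$ | $\approx19.1$ | $\infty$ |

These values describe the regime of large $s$ and small isometry constant. They are not simulations at a particular problem size.

### 5.2. Gaussian sensing

Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $n/m$ fixed and $v<(1+\sqrt{n/m})^{-2}$. Let $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $A$, and take $\lambda=(1+t)\sigma\sqrt{2\log n}$ for a fixed $t>0$. Keep the tuning fixed, let $K\ge K_0$, and let $s\to\infty$ with $s=o(n)$.

For any $\theta\in(1/(1+t),1)$, the restricted isometry bound of [1] and Gaussian tail bounds show that the instance is $\eta$-regular with $\eta\to0$, with probability tending to one. The signal in Theorem 4.3 does not depend on $A$ or $\epsilon$. For that signal, every iterate of ITP-C has error at least $c\sigma\sqrt{s\log n}$, while the oracle error is $(1+o(1))\sigma\sqrt s$.

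If also $\log s=o(\log n)$, then $\sqrt s\,\delta_{s+1}\to0$ and $\|\xi_S\|_\infty=o(\lambda)$ in probability. Theorem 4.6 then applies to signals bounded by $\lambda_0$. For a generic tuning, the worst-case threshold for reaching the oracle estimator is $B\lambda$. Without the check, any fixed multiple of $\lambda$ greater than one suffices.

## 6. Conclusion

We determined how far the conditional oracle property of ITP-C can be strengthened for a fixed tuning, nearly isometric matrices, large sparsity and noise dominated by $\lambda$. When the initial parameter dominates the signal, no unconditional version holds for $\gamma>\gamma_c$. For generic tunings with $\gamma<\gamma_c$, the sharp worst-case condition is $x_{\min}>B\lambda$. The best value of $B$ tends to $e^2$ as the step size tends to zero, and for a fixed decay factor $B$ grows at least in proportion to $n/m$.

We have not optimized the constants $\eta_0$ or treated the boundary cases $\gamma=\gamma_c$ and $x_{\min}=B\lambda$. Terminal parameters below the noise level and nongeometric continuation schedules also remain open.
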